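# Nearest-Integer Rounding in Systems $Ax\le b$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $b$ be integral, and let the absolute values in each row of $A$ sum to at most 2. De Pina and Schrijver proved that if $Ax\le b$ is solvable in integers, then each half-integral solution rounds to an integral one, and that finding an integral solution is no harder than the single source shortest path problem. This note gives a short proof of both statements. It rests on one estimate: a real solution with no coordinate in $\mathbb Z+\frac12$ remains a solution when rounded to the nearest integer vector. The proof needs no reduction to 2-satisfiability and no case analysis of signs or rounding directions.

*Mathematics Subject Classification:* 90C10, 05C85.
*Key words and phrases:* rounding, shortest path, potential, strong component.

## 1. Introduction

The subject of this note is the problem

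*given:* an $m\times n$ matrix $A=(a_{ij})$ and an $m$-vector $b$, both integral, with

$$\sum_{j=1}^n |a_{ij}|\le 2\qquad (i=1,\dots,m); \tag{1}$$

*find:* a vector $x\in\mathbb Z^n$ with $Ax\le b$, or report that there is none.

Schrijver [1991] solved it by Fourier–Motzkin elimination. De Pina & Schrijver [1992] showed that, when an integral solution exists, one can be obtained by rounding any half-integral solution. They also solved (1) with one single source shortest path computation and linear additional work. Their proof translates rounding into 2-SAT. It then uses a linear-time 2-SAT algorithm and a characterization of unsatisfiable formulas, and translates such formulas back into paths.

The shortest earlier route that I know replaces this characterization by rounding towards a given integral solution. That idea goes back to Hochbaum, Megiddo, Naor & Tamir [1993]. Kimura & Nakayama [2022, Claim 7], in proving a result on optimal solutions, justify it for real solutions and matrices with entries $0,\pm1$. They distinguish cases by the number of variables in a row and the direction in which each is rounded. On this route the algorithmic statement still requires the translation into clauses and a 2-SAT algorithm.

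Among related results, Seshia, Subramani & Bryant [2007] obtain an integral solution by rounding a vertex. Lahiri & Musuvathi [2005] decide solvability from the strong components of the tight subgraph that is also used below. Their construction of a solution is a further step, for which Subramani & Wojciechowski [2018] report a total of $O(mn+n^2\log n)$ time and $O(n^2)$ space.

Here both statements are derived from a single observation. A *solution* will mean a real vector $x$ with $Ax\le b$, and a coordinate $x_j$ is a *tie* if $x_j\in\mathbb Z+\frac12$. Rounding a solution without ties to the nearest integer vector changes each left-hand side by less than 1, so by integrality no inequality becomes violated. It therefore suffices to remove the ties:

(i) for the rounding statement, move slightly towards an integral solution;

(ii) for the algorithm, add to each shortest path distance a small multiple of the number of its strong component.

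This one estimate replaces the case analysis, the translation into clauses and the correctness proof of a 2-SAT algorithm. Apart from the shortest path computation named in the theorem, the only outside result used is that strong components can be found in linear time.

The ingredients have precedents. The digraph in Section 2 and the shortest path step in Section 3 are those of de Pina and Schrijver. Deciding between two alternatives by the order of the strong components is the idea of the 2-SAT algorithm of Aspvall, Plass & Tarjan [1979]. Bounding the rounding error by half the $\ell_1$-norm of a row underlies the cube tests of Bromberger & Weidenbach [2016] and the enlarged inner parallel sets studied by Neumann [2021]. There the bound gives a sufficient condition for solvability in integers. The contribution of this note is to observe that under (1) it is enough to prove the whole theorem.

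## 2. Digraph representing the system

Let $V:=\{\pm1,\dots,\pm n\}$, and for $x\in\mathbb R^n$ write $x_{-j}:=-x_j$. Multiply by 2 each inequality with $\sum_j|a_{ij}|=1$. Every inequality then has the form

$$x_v-x_u\le\beta\qquad (u,v\in V,\ \beta\in\mathbb Z),$$

where $u=\pm v$ is allowed. The same inequality can be written as $x_{-u}-x_{-v}\le\beta$. Represent it by two arcs $(u,v)$ and $(-v,-u)$, both of length $\beta$. This gives a digraph $D$ on $V$ with $2m$ arcs, possibly with loops and parallel arcs.

A *potential* is a function $p:V\to\mathbb R$ such that $p(v)-p(u)\le\beta$ for every arc $(u,v)$ of length $\beta$. Each solution $z$ gives a potential $v\mapsto z_v$. Conversely, each potential $q$ gives a solution $x$, defined by

$$x_v:=\tfrac12\bigl(q(v)-q(-v)\bigr). \tag{2}$$

Indeed, $x_v-x_u$ is the average of $q(v)-q(u)$ and $q(-u)-q(-v)$, and both are at most $\beta$.

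## 3. Finding a solution without ties

As usual, a *single source computation* takes a digraph with integral, possibly negative, arc lengths and a source from which every vertex can be reached. It returns the distances from the source or reports a negative cycle. In the time bounds, $A$ is given by its nonzero entries and arithmetic operations have unit cost.

Join a new source to every vertex of $D$ by an arc of length 0, and carry out one such computation. If there is a negative cycle, summing along it shows that there is no potential, and hence no solution. Otherwise the distances form an integral potential $p$.

Call an arc $(u,v)$ of $D$ *tight* if its length equals $p(v)-p(u)$. The algorithm of Tarjan [1972] lists the strong components of any digraph in reverse topological order, in linear time and space. Apply it to the digraph on $V$ formed by the tight arcs, and let $c(v)\in\{1,\dots,2n\}$ be the position in the list of the component containing $v$. Thus:

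- $c(v)\le c(u)$ for every tight arc $(u,v)$;
- if $c(u)=c(v)$, there are paths of tight arcs from $u$ to $v$ and from $v$ to $u$.

Put $q:=p+c/(2n)$ and define $x$ by (2), so that

$$x_j=\frac{p(j)-p(-j)}2+\frac{c(j)-c(-j)}{4n}. \tag{3}$$

**Proposition 1** *The vector $x$ in (3) is a solution. If it has a tie, then there is no integral solution.*

**Proof.** Passing from $p$ to $q$ does not increase the difference $p(v)-p(u)$ on a tight arc. On any other arc the difference increases by less than 1, while the slack is at least 1. So $q$ is a potential, and $x$ is a solution.

Suppose $x_j$ is a tie. Then $2x_j$ is an integer. Since $|c(j)-c(-j)|<2n$, equation (3) forces $c(j)=c(-j)$. Hence there are paths of tight arcs from $-j$ to $j$ and back, of lengths $p(j)-p(-j)=2x_j$ and $-2x_j$. For any solution $z$, summing the inequalities along these paths gives $2z_j\le 2x_j$ and $-2z_j\le-2x_j$. So $z_j=x_j\notin\mathbb Z$. ■

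## 4. Rounding to the nearest integer vector

**Proposition 2** *If $x$ is a solution and $y\in\mathbb Z^n$ satisfies $\|y-x\|_\infty<\frac12$, then $y$ is a solution.*

**Proof.** By (1), for each $i$,

$$(Ay)_i\le (Ax)_i+2\|y-x\|_\infty<b_i+1.$$

Both $(Ay)_i$ and $b_i$ are integers, so $(Ay)_i\le b_i$. ■

The theorem of de Pina and Schrijver now follows, with its first part valid for all real solutions.

**Theorem 1** *Let $A$ and $b$ be integral, with $A$ satisfying (1).*

*(i) If $Ax\le b$ has an integral solution, then for every real solution $x^*$ there is an integral solution $y$ with $\|y-x^*\|_\infty\le\frac12$. In particular, every half-integral solution can then be rounded to an integral solution.*

*(ii) One can find an integral solution, or establish that there is none, by one single source computation on a digraph with $2n+1$ vertices and $2m+2n$ arcs, together with $O(m+n)$ further time and space.*

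**Proof.** (i) Let $z$ be an integral solution. Let $y_j$ be the integer nearest to $x^*_j$, taken on the side of $z_j$ if $x_j^*$ is a tie. For small $\varepsilon>0$, the vector $x:=x^*+\varepsilon(z-x^*)$ satisfies $\|y-x\|_\infty<\frac12$, and it is a solution by convexity. By Proposition 2, $y$ is a solution.

(ii) Compute $x$ as in Section 3. If a negative cycle is found, there is no solution. If $x$ has a tie, there is no integral solution, by Proposition 1. Otherwise the integer vector nearest to $x$ is a solution, by Proposition 2. Everything except the single source computation takes linear time and space. ■

**Remarks.** The fractions in (3) need not be computed, because the last term has absolute value less than $\frac12$. The output is $\frac12(p(j)-p(-j))$, rounded up if $c(j)>c(-j)$ and down otherwise. A tie occurs exactly when $p(j)-p(-j)$ is odd and $c(j)=c(-j)$.

Like the original algorithm, this one can round a *prescribed* half-integral solution $x^*$ in linear time, provided an integral solution exists. Proposition 1 uses only that $p$ is an integral potential. Since the arc lengths are integers, $p(v):=\lfloor x^*_v\rfloor$ is one. For this choice the first term of (3) equals $x_j^*$. The output $y$ therefore satisfies $|y_j-x_j^*|\le|y_j-x_j|+|x_j-x_j^*|<1$, so it is a rounding of $x^*$.
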